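# A short proof of sharp adaptation in the *sup*-norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golubev, Lepski and Levit showed that a projection estimator with a data-driven bandwidth attains the exact minimax constant in the *sup*-norm. We derive their theorem, for a wider range of bandwidths, from Jensen's inequality and Gaussian concentration.

## 1 Introduction

Suppose that a function $f$ on $[0,1]$ is observed in Gaussian white noise,

$$dY(t)=f(t)\,dt+\sigma\,db(t), \tag{1}$$

and that errors are measured in the norm $\|g\|=\sup_{t\in[0,1]}|g(t)|$. The maximum risk of an estimator $\tilde f$ over a class $\mathcal F$ is

$$R(\tilde f,\mathcal F)=\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f-f\|.$$

For a known class, the exact asymptotics of the minimax risk were found by Korostelev (1993) and Donoho (1994) in the Hölder case, and by Golubev, Levit and Tsybakov (1996) in the analytic case. When only a scale of classes is given, the selection method of Lepski (1991) provides optimal rates; see Lepski (2022) for an account of the modern theory. Optimal constants are more delicate, and on the Hölder scale no single estimator attains them all (Lepski (1992)).

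Golubev, Lepski and Levit (2001), cited below as GLL, proved that the constant is preserved on scales where the bias is negligible compared with the noise. Theirs is the only proof of this result known to us. Its hard part concerns the event that the selected bandwidth is too small, where the triangle inequality loses a factor of up to two. GLL show that a bandwidth is unlikely both to be accepted and to produce a large error. To do so they cut $[0,1]$ into level sets of the bias, build a net in each level set, approximate the noise on the net by independent variables, and balance two tail exponents.

We replace this analysis by one inequality between expectations, Lemma 2. The error of an estimator with too few terms has the form $\|g+X\|$, and the statistic that tests it has the form $\|g+Z\|$, with the same bias $g$. On a sparse arithmetic progression, a suitable multiple of $Z$ has a larger covariance matrix than $X$. Jensen's inequality then compares the two expectations, whatever $g$ may be. We need no analysis of $g$, no lower bound on Gaussian tails, and no independence between $X$ and $Z$.

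The estimator, the splitting of its risk, the union bound for large bandwidths and the use of well separated points are taken from GLL. Comparing Gaussian vectors by adding an independent summand is a classical device (Anderson (1955)). Vitale (2000) gives finer comparisons with an arbitrary drift, which are not needed here. Concentration inequalities were applied to Lepski-type rules in the *sup*-norm by, among others, Giné and Nickl (2010).

## 2 Main results

Let $\varphi_0,\varphi_1,\dots$ be an orthonormal basis of $\mathbf L_2(0,1)$ consisting of differentiable functions, with $B=\sup_l\|\varphi_l\|<\infty$. The projection estimator with bandwidth $w$ is

$$\widehat f_w(t)=\sum_{0\le l\le w}\varphi_l(t)\int_0^1\varphi_l\,dY .$$

For $\gamma\in(0,1)$ put

$$K^N(t,s)=\frac1N\sum_{0\le l\le N}\varphi_l(t)\varphi_l(s),\qquad I_N=[N^{\gamma-1},\,1-N^{\gamma-1}].$$

For each fixed $\gamma$ we require that, as $N\to\infty$,

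- uniformly in $t\in I_N$,
$$K^N(t,t)=1+o(1); \tag{2}$$
- uniformly in distinct $t,s\in I_N$,
$$N|K^N(t,s)|=O(|t-s|^{-1}); \tag{3}$$
- uniformly in $t\in[0,1]$,
$$\sum_{0\le l\le N}\varphi_l'(t)^2=O(N^3). \tag{4}$$

These are conditions (4), (5) and (7) of GLL in the case $r=0$. Their remaining kernel conditions will not be used.

Let $D(x)=\sqrt{2x\log x}$, with $D(0)=0$. Fix a nonnegative function $\rho$ tending to zero at infinity, and consider the classes

$$\mathcal F_W=\Big\{f:\ \sum_{l\ge W+1}|\langle f,\varphi_l\rangle|\le\sigma\rho(W)D(W)\Big\}.$$

Each $f\in\mathcal F_W$ is identified with the sum of its uniformly convergent Fourier series.

The bandwidth is selected from the grid

$$G=\{W_{\min}(1+\delta)^k:\ k=0,\dots,\lfloor\log W_{\min}\rfloor\},$$

whose largest element satisfies $W_{\max}\le W_{\min}^{1+\delta}$. The estimator of GLL is $f^*=\widehat f_{\widehat W}$, where

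$$\widehat W=\min\big\{u\in G:\ \|\widehat f_u-\widehat f_w\|\le(1+\delta)\sigma D(w-u)\ \text{ for all } w\in G,\ w>u\big\}. \tag{5}$$

**Theorem 1** *Assume (2)–(4) and fix $0<\delta\le 1/(8B^2)$. Then, as $W_{\min}\to\infty$,*

$$\frac{R(f^*,\mathcal F_W)}{\sigma D(W)}\le(1+\delta)^{3/2}+o(1)$$

*uniformly in $\sigma>0$ and $W\in[W_{\min},W_{\max}-1]$.*

The theorem of GLL asserts the bound $1+O(\delta)$, for sufficiently small $\delta$, on $[W_{\min},C_0W_{\min}]$ with any fixed $C_0$. It is contained in Theorem 1 because $W_{\max}/W_{\min}\to\infty$.

## 3 Auxiliary results

In this section and the next, limits are taken as $W_{\min}\to\infty$ and are uniform in the grid points involved. The terms $O(\cdot)$ and $o(\cdot)$ may depend on the basis, on $\rho$, and on the fixed parameters $\delta,\gamma,\varepsilon$.

We use two standard facts. First, an $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbf Ee^{\lambda(F-\mathbf EF)}\le e^{\lambda^2L^2/2}$ for all real $\lambda$. Consequently, for any such functions $F_1,\dots,F_J$,

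$$\operatorname{Var}F_j\le L^2,\qquad \mathbf E\max_jF_j\le\max_j\mathbf EF_j+L\sqrt{2\log J}; \tag{6}$$

see Boucheron, Lugosi and Massart (2013), Theorem 5.5 and Section 2.5.

Second, let $U,V$ be centered Gaussian vectors such that $\operatorname{Cov}V-\operatorname{Cov}U$ is positive semidefinite. Then $V$ is distributed as $U$ plus an independent centered vector, so Jensen's inequality gives

$$\mathbf E\Psi(U)\le\mathbf E\Psi(V)\quad\text{for every convex }\Psi\ge0. \tag{7}$$

Write $\eta_w=\sum_{0\le l\le w}\xi_l\varphi_l$, with $\xi_l$ i.i.d. $\mathcal N(0,1)$, and put $A=2B^2$. Thus $4\delta\le1/A$. If a sum $\eta$ of terms $\xi_l\varphi_l$ extends over an interval of indices of length $v\ge1$, then $\operatorname{Var}\eta(t)\le Av$. By the Cauchy–Schwarz inequality, any supremum of variables $|a+\eta(t)|$, with bounded non-random shifts $a$, is a $\sqrt{Av}$-Lipschitz function of $(\xi_l)$.

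Both lemmas use the same discretization. Given $w\in G$ and $\gamma\in(0,1)$, let $h=w^{-1-\gamma}$. Call the points $ih\in[0,1]$, $i=0,1,\dots$, *nodes*, and the sets $[ih,(i+1)h)\cap[0,1]$ their *cells*. If $\eta$ is a sum of some of the terms of $\eta_w$, let $\bar\eta$ equal $\eta(ih)$ on the cell of $ih$. With $p=3/\gamma$, Hölder's inequality and (4) give

$$\mathbf E\|\eta-\bar\eta\|^p\le h^{p-1}\int_0^1\mathbf E|\eta'(t)|^p\,dt=O(h^{p-1}w^{3p/2})=O(w^{p/2-1}).$$

Hence

$$\mathbf E\|\eta-\bar\eta\|=o(\sqrt w),\qquad \mathbf P\{\|\eta-\bar\eta\|>\sqrt w\}=O(1/w). \tag{8}$$

**Lemma 1** *Let $w\in G$. Let either $\eta=\eta_w$ and $v=w$, or $\eta=\eta_w-\eta_u$ and $v=w-u$, where $u\in G$ and $u<w$. For fixed $\varepsilon\in(0,\delta]$,*

$$\mathbf P\{\|\eta\|>(1+\varepsilon)D(v)\}=o(w^{-2\varepsilon}).$$

*Moreover, $(\mathbf E\|\eta\|^2)^{1/2}\le(1+o(1))D(v)$.*

**Proof.** Discretize with $\gamma=\varepsilon^2/2$, and let $x=(1+\varepsilon)D(v)-\sqrt w$. Since $\delta w/2\le v\le w$,

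$$x^2/(2v)=\big((1+\varepsilon)^2+o(1)\big)\log w.$$

At the $O(w^{1+\gamma})$ nodes in $I_{W_{\min}}$, the variance of $\eta$ is $(1+o(1))v$ by (2). The other nodes number $O(w^{1+\gamma}W_{\min}^{\gamma-1})=O(w^{\delta+2\gamma})$, and there the variance is at most $Av\le v/(4\delta)$. By the union bound and (8),

$$\mathbf P\{\|\eta\|>x+\sqrt w\}\le w^{1+\gamma-(1+\varepsilon)^2+o(1)}+O(w^{2\gamma-3\delta})+O(1/w)=o(w^{-2\varepsilon}).$$

By (6), $\operatorname{Var}\|\eta\|\le Av=o(D^2(v))$. Chebyshev's inequality and the tail bound therefore force $\mathbf E\|\eta\|\le(1+\varepsilon+o(1))D(v)$. As $\varepsilon$ is arbitrary and the variance is negligible, the second assertion follows. $\square$

The next lemma bounds the risk of a small bandwidth by the mean of its test statistic.

**Lemma 2** *Uniformly in grid points $m<n$ and continuous functions $g$,*

$$\mathbf E\|g+\eta_m\|\le\mathbf E\|g+\eta_n-\eta_m\|+D(n)-D(n-m)+o(D(n)).$$

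**Proof.** Put $X=\eta_m$, $Z=\eta_n-\eta_m$ and $c=D(n)/D(n-m)$. Then $c\ge1$ and $c^2(n-m)\ge n$. Also $c=O(1)$, because $n-m\ge\delta n/2$. It is enough to prove

$$\mathbf E\|g+X\|\le\mathbf E\|g+cZ\|+o(D(n)). \tag{9}$$

Indeed, $\|g+cZ\|\le\|g+Z\|+(c-1)\|Z\|$, and by Lemma 1

$$(c-1)\mathbf E\|Z\|\le D(n)-D(n-m)+o(D(n)).$$

Fix $\gamma\in(0,1)$. If $m\le\gamma n$, then Jensen's inequality and Lemma 1 give, for large $W_{\min}$,

$$\mathbf E\|g+X\|\le\|g\|+\mathbf E\|X\|\le\mathbf E\|g+cZ\|+2\sqrt\gamma\,D(n). \tag{10}$$

Now let $m>\gamma n$, and discretize both $X$ and $Z$ with $h=n^{-1-\gamma}$. Sort the nodes $ih\in I_m$ into groups according to the residue of $i$ modulo $\lceil n^{2\gamma}\rceil$. Let each of the $O(m^{\gamma-1}/h)=O(n^{2\gamma})$ remaining nodes form a group by itself. For large $W_{\min}$ there are at most $n^{3\gamma}$ groups. Write $\|\cdot\|_T$ for the *sup*-norm over the cells of a group $T$. We claim that

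$$\mathbf E\|g+\bar X\|_T\le\mathbf E\|g+c\bar Z\|+\sqrt{An}. \tag{11}$$

If $T$ is a single node, the left side is at most $\|g\|+\sqrt{An}$, and $\|g\|\le\mathbf E\|g+c\bar Z\|$ by Jensen's inequality.

Otherwise $T\subset I_m\subset I_n$ is a progression with step at least $n^{\gamma-1}$. The covariance functions of $X$ and $Z$ are $mK^m$ and $nK^n-mK^m$. Consider the matrix $\operatorname{Cov}(cZ)-\operatorname{Cov}X$ on $T$. By (2), its diagonal entries are

$$c^2(n-m)-m+o(n)\ge\delta n/2+o(n).$$

By (3), the absolute values of the off-diagonal entries in any row add up to

$$O\Big(\sum_{1\le j\le n}\frac{n^{1-\gamma}}{j}\Big)=o(n).$$

For large $W_{\min}$ the matrix is thus diagonally dominant, and hence positive semidefinite. Since $\|g+\bar X\|_T$ is a convex function of $(X(t))_{t\in T}$, inequality (7) yields $\mathbf E\|g+\bar X\|_T\le\mathbf E\|g+c\bar Z\|_T$. This proves (11).

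Apply (6) to $\|g+\bar X\|=\max_T\|g+\bar X\|_T$, with $L=\sqrt{An}$ and $J\le n^{3\gamma}$. Using (11), and then (8) to remove the bars, we obtain

$$\mathbf E\|g+X\|\le\mathbf E\|g+cZ\|+\big(\sqrt{3A\gamma}+o(1)\big)D(n). \tag{12}$$

None of the error terms depends on $g$. As $\gamma$ is arbitrary, (10) and (12) imply (9). $\square$

## 4 Proof of the Theorem

Dividing $Y$ and $f$ by $\sigma$, we may take $\sigma=1$. Then $\widehat f_w=f_w+\eta_w$, where $f_w=\sum_{l\le w}\langle f,\varphi_l\rangle\varphi_l$. All estimates below are uniform in $W$ and in $f\in\mathcal F_W$.

Let $n$ be the smallest grid point with $n\ge W+1$. Then

$$D(n)\le\big(\sqrt{1+\delta}+o(1)\big)D(W),\qquad |G|\le1+\log n, \tag{13}$$

and the definition of $\mathcal F_W$ gives

$$\|f_w-f\|\le B\rho(W)D(W)=o(D(n)),\qquad w\ge n. \tag{14}$$

The risk at $f$ is the sum of

$$R^+=\mathbf E\|f^*-f\|\mathbf 1\{\widehat W>n\}\quad\text{and}\quad R^-=\mathbf E\|f^*-f\|\mathbf 1\{\widehat W\le n\}.$$

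We begin with $R^+$. If $\widehat W>n$, then by (5) some grid point $w>n$ has $\|\widehat f_w-\widehat f_n\|>(1+\delta)D(w-n)$. Since $w-n\ge\delta n$, it follows from (14) that, for large $W_{\min}$,

$$\|\eta_w-\eta_n\|>(1+3\delta/4)D(w-n).$$

Lemma 1 therefore gives $\mathbf P\{\widehat W>n\}\le|G|\,n^{-3\delta/2}$. Every grid point $w>n$ satisfies $w\le n^{1+\delta}$, so Lemma 1 and (14) also give $\mathbf E\|\widehat f_w-f\|^2=O(n^\delta D^2(n))$. By the Cauchy–Schwarz inequality,

$$(R^+)^2\le\mathbf P\{\widehat W>n\}\sum_{w\in G,\ w>n}\mathbf E\|\widehat f_w-f\|^2=O\big(|G|^2n^{-\delta/2}D^2(n)\big)=o(D^2(n)). \tag{15}$$

To bound $R^-$, define for grid points $m\le n$

$$F_m=\|\widehat f_m-f\|-\|\widehat f_m-\widehat f_n\|+D(n-m).$$

If $\widehat W=m\le n$, then (5) shows that $\|f^*-f\|\le F_m+\delta D(n)$. Since $\max_mF_m\ge F_n\ge0$,

$$R^-\le\mathbf E\max_{m\le n}F_m+\delta D(n).$$

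With $g=f_m-f_n$ we have

$$\widehat f_m-f=g+\eta_m+(f_n-f),\qquad \widehat f_m-\widehat f_n=g-(\eta_n-\eta_m).$$

For $m<n$, Lemma 2, the symmetry of $\eta_n-\eta_m$ and (14) yield

$$\mathbf EF_m\le(1+o(1))D(n).$$

For $m=n$ the same bound follows from Lemma 1 and (14). Each $F_m$ is a $2\sqrt{An}$-Lipschitz function of $(\xi_l)$, so (6) gives

$$R^-\le(1+\delta+o(1))D(n)+2\sqrt{2An\log|G|}=(1+\delta+o(1))D(n).$$

Combining this with (13) and (15) completes the proof. $\square$

## 5 Remark on the lower bound

GLL state the matching lower bound and indicate that it follows by a Bayesian argument. It is not needed for Theorem 1, but (7) makes it short enough to include.

Take $\sigma=1$. The class $\mathcal F_W$ contains every function $\sum_{l\le W}\theta_l\varphi_l$. Give the $\theta_l$ independent $\mathcal N(0,\tau^2)$ priors. Conditionally on $Y$, the error of any estimator is distributed as $a+\kappa\eta_W$, where $a$ is a fixed function and $\kappa=\tau/\sqrt{1+\tau^2}$. Symmetry and the triangle inequality give $\mathbf E\|a+\kappa\eta_W\|\ge\kappa\mathbf E\|\eta_W\|$. Letting $\tau\to\infty$, we see that the minimax risk is at least $\mathbf E\|\eta_W\|$.

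For large $W$, the interval $I_W$ contains a progression of $M\ge W^{1-\gamma}/2$ points with step $W^{\gamma-1}$. On it, $\operatorname{Cov}\eta_W-(1-\gamma)W\,\mathrm{Id}$ is positive semidefinite by diagonal dominance, as in Lemma 2. By (7) and the classical asymptotics of Gaussian maxima,

$$\mathbf E\|\eta_W\|\ge\sqrt{(1-\gamma)W}\;\mathbf E\max_{1\le j\le M}|\xi_j|\ge(1-\gamma-o(1))D(W).$$

Since $\gamma$ is arbitrary, rescaling gives

$$\inf_{\tilde f}R(\tilde f,\mathcal F_W)\ge(1-o(1))\,\sigma D(W),\qquad W\to\infty.$$

Thus $f^*$ is adaptive asymptotically minimax when $\delta$ tends to zero sufficiently slowly.
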